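\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}[prp]{Lemma}
\newtheorem{cor}[prp]{Corollary}
\newtheorem{rem}[prp]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The sharp spectral form of the multivariate\\ Costa entropy power inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Payar\'o and Palomar proved that the entropy power of a signal observed in white Gaussian noise is concave in the powers given to its components. This bounds the change of entropy between two signal-to-noise matrices $T$ and $T'$ through the trace of $M(T)(T'-T)$, where $M(T)$ is the minimum mean-square error matrix. For signals with finite second moments, we find the smallest upper semicontinuous bound in terms of the eigenvalues of this product. It is a water-filling formula, and $T$ and $T'$ need be neither diagonal nor ordered. We also show that a three-term inequality of Costa's type, with fixed weights and increments, holds for all signals and all base points exactly when the corresponding determinant inequality does. In dimension two or more, this principle fails for four terms, and the entropy power need not be concave in the noise variances.
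\end{abstract}

\section{Introduction}

A random vector $Y\in\R^n$ with differential entropy $h(Y)$ has entropy power
\[
N(Y)=\frac1{2\pi e}\exp\Big(\frac2n h(Y)\Big).
\]
Below, $W\sim\mathcal N(0,I)$ is independent of the signal $X\in\R^n$, logarithms are natural, and $|A|$ is the determinant of $A$. Symmetric matrices are compared in the positive semidefinite order.

\subsection{The inequalities of Shannon and Costa}

Shannon's entropy power inequality (EPI) \cite{shannon}, proved by Stam \cite{stam}, says that $N$ is superadditive under independent sums. Costa \cite{costa} obtained more for a Gaussian summand: both $N(X+\sqrt t\,W)$ and $N(\sqrt t\,X+W)$ are concave in $t$. Shorter proofs appear in \cite{dembo,villani}.

\subsection{Multivariate versions}

For a matrix $T\ge0$ with symmetric square root $T^{1/2}$, put
\[
Y_T=T^{1/2}X+W,\qquad F(T)=n\log N(Y_T).
\]
Thus $F(T)$ is twice the mutual information between $X$ and $Y_T$.

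Payar\'o and Palomar \cite{pp08,pp09} proved that $N(Y_T)$ is concave on diagonal matrices. They report that concavity fails for full matrices. That report is phrased in terms of $GG^\top$ for a channel $GX+W$, and this matrix does not determine the entropy \cite[Sec.~III-E]{pp09}. The matrix that does is $T=G^\top G$, in which mutual information is concave \cite{lamarca,rpd}. Two positive semidefinite matrices are diagonalized by a single congruence, so the diagonal theorem in fact makes $N(Y_T)$ concave on all $T\ge0$. We take this stronger statement as the one to improve.

Suppose that $\E\|X\|^2<\infty$. The gradient of $F$ is the minimum mean-square error (MMSE) matrix $M(T)$ \cite{gsv,pv}. If $\mu_1,\dots,\mu_n$ are the eigenvalues of $M(T)(T'-T)$, concavity of $N(Y_T)$ therefore amounts to
\begin{equation}\label{eq:pp}
F(T')-F(T)\le n\log\Big(1+\frac1n\sum_i\mu_i\Big).
\end{equation}

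More is known for ordered channels. If $T'\ge T$ or $T'\le T$, the single crossing property of the MMSE matrix \cite{bustin} (see also \cite{rpd}) gives
\begin{equation}\label{eq:ordered}
F(T')-F(T)\le\sum_i\log(1+\mu_i).
\end{equation}
For three ordered channels, Liu, Liu, Poor and Shamai \cite{llps} proved that
\begin{equation}\label{eq:llps}
N(X+A^{1/2}W)\ge|I-A|^{1/n}N(X)+|A|^{1/n}N(X+W),\qquad 0\le A\le I;
\end{equation}
see \cite{chw} for a correction when the noise is not white. Courtade's strong EPI \cite{courtade} extends \eqref{eq:llps} by allowing an arbitrary last channel in the Markov chain, a direction that we do not pursue. For two unordered channels, Liu and Viswanath \cite{lv} proved an extremal inequality, which constrains the covariance of $X$ and does not involve the MMSE matrix.

\subsection{Aim of the paper}

When power is moved from some directions to others, $T'-T$ is indefinite and \eqref{eq:ordered} is not available. Our aim is to find the best replacement for \eqref{eq:pp}. Let $[x]_b$ be the median of $0$, $b$ and $x$, that is, $x$ clipped to the interval with endpoints $0$ and $b$. Theorem~\ref{thm:main} states that, for all $X$ with finite second moments and all $T,T'\ge0$,
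\begin{equation}\label{eq:main}
F(T')-F(T)\le\C(\mu):=\sum_i\log\big(1+[\mu_i]_b\big)+\sum_i\log^+\frac{\mu_i}{1+b},
\end{equation}
where $\log^+x=\log\max\{x,1\}$ and the level $b>-1$ solves
\begin{equation}\label{eq:level}
\sum_i[\mu_i]_b=\sum_i\min\{\mu_i,1+b\}.
\end{equation}
The bound is attained in the limit for every possible $\mu$. For example, let $\mu=(8,1,-\frac12,-\frac12)$. Then \eqref{eq:pp} bounds $e^{F(T')-F(T)}$ by $81$, a Gaussian signal gives $4.5$, and the sharp bound is $16$. In particular, \eqref{eq:ordered} is false without ordering.

Two corollaries follow. One gives the best concavity exponent on every segment of matrices. The other is a single inequality that contains both \eqref{eq:llps} and the concavity theorem of \cite{pp08}. Theorem~\ref{thm:three} then characterizes all three-term inequalities of this kind that hold at every base point: they are those that hold for determinants. Theorem~\ref{thm:noise} shows that, for $n\ge2$, the characterization does not extend to four terms. It does so by disproving the other natural multivariate form of Costa's EPI, concavity in the noise covariance, which \cite{pp09} leaves unproved.

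Our starting point is the Hessian formula of \cite{pp08,pp09}. We integrate along a path of channels, as is done in \cite{llps,bustin}. The paths used there are monotone. Ours is not, and it is curved in a way that Proposition~\ref{prp:key} can control.

\section{Mathematical preliminaries}

We first collect the matrix inequalities, and then the facts about estimation. The positive part of a symmetric matrix $A$ is $A_+$. For $M\ge0$ and symmetric $H$, the eigenvalues of $MH$ are those of $M^{1/2}HM^{1/2}$, so they are real.

\begin{lem}\label{lem:trace}
Let $A$ and $A'$ be symmetric. If $g$ is nondecreasing and $A\le A'$, then $\tr g(A)\le\tr g(A')$. If $g$ is concave, then $\tr g(A)\le\sum_ig(A_{ii})$.
\end{lem}
\begin{proof}
These follow from Weyl's monotonicity theorem and Schur's majorization theorem \cite[Ch.~II--III]{bhatia}.
\end{proof}

\begin{prp}\label{prp:key}
Let $A=\diag(a_i)$, $Z=\diag(z_i)$, $\kappa\in\R$ and $P=\{i:\kappa a_i>0\}$. Assume that $z_i$ lies between $0$ and $\kappa$ for $i\in P$, and that $z_i=\kappa$ for $i\notin P$. Then, for every $\Phi\ge0$,
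\[
2\tr(ZA\Phi)-\tr(A\Phi A\Phi)\le\sum_{i\in P}z_i^2 .
\]
\end{prp}
\begin{proof}
Put $S=\Phi^{1/2}A\Phi^{1/2}$. For $\kappa=0$ the claim is $\tr S^2\ge0$. Otherwise, changing the signs of $A$, $Z$ and $\kappa$ if necessary, assume that $\kappa>0$. Let $g(x)=2\kappa x-x^2$ for $x\le\kappa$ and $g(x)=\kappa^2$ for $x\ge\kappa$. This function is concave and nondecreasing, vanishes at $0$, and dominates $2\kappa x-x^2$. By Lemma~\ref{lem:trace},
\[
2\kappa\tr S-\tr S^2\le\tr g(S)\le\tr g(\Phi^{1/2}A_+\Phi^{1/2})
=\tr g(A_+^{1/2}\Phi A_+^{1/2})\le\sum_{i\in P}g(a_i\Phi_{ii}).
\]
The tangent to $g$ at $z_i$ gives $g(x)\le z_i^2+2(\kappa-z_i)x$. The claim follows because $\tr(ZA\Phi)=\kappa\tr S-\sum_{i\in P}(\kappa-z_i)a_i\Phi_{ii}$.
\end{proof}

\begin{lem}\label{lem:cap}
Let $T,T'>0$ and $\sigma>0$, and let $\mu_i$ be the eigenvalues of $T'-T$. There is a matrix $T''$ with $0<T''\le T'$, $T''\le T+\sigma I$ and
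\[
\log|T'|-\log|T''|\le\sum_i\log^+(\mu_i/\sigma).
\]
\end{lem}
\begin{proof}
Put $R=T+\sigma I$, $D=(T'-R)_+$ and $G=R^{-1/2}T'R^{-1/2}$. Let $T''=R^{1/2}\min\{G,1\}R^{1/2}$, with the minimum applied to the eigenvalues of $G$. Then $0<T''\le T'$ and $T''\le R$. Since $G\le I+R^{-1/2}DR^{-1/2}$ and $R\ge\sigma I$, Lemma~\ref{lem:trace} gives
\[
\log|T'|-\log|T''|=\tr\log^+G\le\log|I+D^{1/2}R^{-1}D^{1/2}|\le\log|I+D/\sigma|.
\]
The eigenvalues of $I+D/\sigma$ are $\max\{\mu_i/\sigma,1\}$.
\end{proof}

For $b>-1$ define
\begin{equation}\label{eq:phi}
\phi_b(x)=\log(1+[x]_b)+\frac{x-[x]_b}{1+b}
=\max_\nu\Big\{\log(1+\nu)+\frac{x-\nu}{1+b}\Big\},
\end{equation}
where $\nu>-1$ ranges between $0$ and $x$. The two expressions agree because the function in braces is concave and peaks at $\nu=b$. The function $\phi_b$ is continuous and increasing, with
\begin{equation}\label{eq:dphi}
\phi_b'(x)=\frac1{1+\min\{x,b\}}\quad(x>0),\qquad
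\phi_b'(x)=\frac1{1+\max\{x,b\}}\quad(x<0).
\end{equation}

\begin{lem}[Clipping]\label{lem:clip}
For each $\mu\in\R^n$ there is exactly one vector $\mu^*$ of the form $([\mu_i]_b)_i$, $b\in\R$, with $\sum_i\mu_i^*=\sum_i\mu_i$. It is continuous in $\mu$, and $(t\mu)^*=t\mu^*$ for all real $t$. As the level one may take $b(\mu)$, the entry of $\mu^*$ of largest modulus, which is also continuous. Define
\[
\B(\mu)=\sum_i\log(1+\mu_i^*),
\]
with the value $-\infty$ if $b(\mu)\le-1$. If $b(\mu)>-1$, then
\begin{equation}\label{eq:dual}
\B(\mu)=\min_{b>-1}\sum_i\phi_b(\mu_i),
\end{equation}
and the minimum is attained at $b=b(\mu)$.
\end{lem}
\begin{proof}
Each $[\mu_i]_b$ is continuous and nondecreasing in $b$. Their sum runs from the sum of the negative $\mu_i$ to the sum of the positive ones. This gives existence and uniqueness of $\mu^*$. Replacing $b$ by $b(\mu)$ changes no entry. As $|b(\mu)|\le\max_i|\mu_i|$, uniqueness and compactness make $\mu^*$ continuous. No two entries of $\mu^*$ have opposite signs, so $b(\mu)$ is continuous too. Homogeneity follows from $[tx]_{tb}=t[x]_b$. For \eqref{eq:dual}, take $\nu=\mu_i^*$ in \eqref{eq:phi} and sum over $i$.
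\end{proof}

We write $\B(MH)$ for the value of $\B$ at the eigenvalues of $MH$. The next proposition shows that two such values can be matched by determinants simultaneously.

\begin{prp}\label{prp:two}
Let $M_0\ge0$, let $H_1,H_2$ be symmetric, and let $d_1,d_2$ be real numbers with $d_j<\B(M_0H_j)$. There is a matrix $K>0$ such that
\[
K+H_j>0,\qquad\log|K+H_j|-\log|K|>d_j\qquad(j=1,2).
\]
\end{prp}
\begin{proof}
It suffices to find $\Phi\ge0$ such that each $I+\Phi^{1/2}H_j\Phi^{1/2}$ is positive definite with log-determinant larger than $d_j$. Then $K=(\Phi+\delta I)^{-1}$ works for small $\delta>0$.

\emph{Reduction to a compact problem.} If some $v$ has $v^\top H_jv>0$ for both $j$, take $\Phi=tvv^\top$ with $t$ large. Otherwise the cone $\{(v^\top H_1v,v^\top H_2v):v\in\R^n\}$, which is convex by Dines' theorem \cite{dines}, misses the open positive quadrant. By separation, some convex combination of $H_1$ and $H_2$ is negative semidefinite. Subtracting a small positive multiple of $I$ from both $H_j$ preserves the hypothesis and strengthens the conclusion. So we may assume that this combination is negative definite.

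The set of $M\ge0$ with $\B(MH_j)\ge\B(M_0H_j)$ for both $j$ is closed. It is bounded because $\tr(MH_j)>-n$ on it. Let $M$ maximize $\B(MH_1)+\B(MH_2)$ over this set, and put $G_j=M^{1/2}H_jM^{1/2}$.

\emph{First variation.} Fix $j$. Let $\mu$ be the spectrum of $G_j$, put $b=b(\mu)$, and define the continuous, strictly increasing function
\[
\chi_j(x)=\frac{x}{1+x}\quad\text{if }[x]_b=x,\qquad \chi_j(x)=\frac x{1+b}\quad\text{otherwise}.
\]
For $x\ne0$ it equals $x\phi_b'(x)$. For symmetric $\Delta$, let $M_s=M^{1/2}(I+s\Delta)M^{1/2}$. The eigenvalues $\mu_i(s)$ of $M_sH_j$ are those of $(I+s\Delta)^{1/2}G_j(I+s\Delta)^{1/2}$. By Rellich's theorem \cite[Sec.~II.6]{kato}, they and an orthonormal eigenbasis $v_i(s)$ can be chosen analytic near $s=0$. Then $\mu_i'(0)=\mu_i\,v_i(0)^\top\Delta v_i(0)$. The zero eigenvalues stay zero because the rank is constant. With $b_s=b(\mu(s))$, \eqref{eq:dual} gives
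\[
\sum_i\big[\phi_{b_s}(\mu_i(s))-\phi_{b_s}(\mu_i)\big]\le\B(M_sH_j)-\B(MH_j)\le\sum_i\big[\phi_b(\mu_i(s))-\phi_b(\mu_i)\big].
\]
Now $b_s\to b$, and \eqref{eq:dphi} is jointly continuous in $b$ and $x\ne0$. Hence the derivative of $\B(M_sH_j)$ at $s=0$ is $\tr(\chi_j(G_j)\Delta)$.

By maximality, no $\Delta$ makes both derivatives positive. So $\chi_1(G_1)$ and $\chi_2(G_2)$ are linearly dependent: $\chi_j(G_j)=t_jA$ for some real $t_j$ and symmetric $A$. Work in an orthonormal basis in which $A=\diag(a)$. Both $G_j$ are diagonal in it, because the $\chi_j$ are injective.

\emph{Construction of $\Phi$.} Fix $j$ again, and write $G_j=\diag(\mu)$ and $\chi=\chi_j$. Increasing maps commute with medians, so $[\chi(x)]_{\chi(b)}=\chi([x]_b)$. If $x\neq[x]_b$, then $\chi(y)=y/(1+b)$ at both $y=x$ and $y=[x]_b$. Therefore
\[
\chi(x)-\chi([x]_b)=\frac{x-[x]_b}{1+b},\qquad
\frac{\chi([x]_b)}{\chi(x)}=\frac{[x]_b}{x}\quad(x\ne0).
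\]
By the first identity, $\chi(\mu^*)$ has the same sum as $\chi(\mu)$. Thus $\chi(\mu^*)=\chi(\mu)^*=t_ja^*$. The second identity now gives $\mu_i^*/\mu_i=a_i^*/a_i$ whenever $\mu_i\ne0$.

Let $\Psi=\diag(a_i^*/a_i)\ge0$, with $0/0=0$, and let $\Phi=M^{1/2}\Psi M^{1/2}$. This matrix does not depend on $j$. The eigenvalues of $\Phi H_j$ are those of $\Psi G_j$, namely the numbers $\mu_i^*>-1$. So $\log|I+\Phi H_j|=\B(MH_j)>d_j$.
\end{proof}

We turn to estimation. Let $\Phi_T=\operatorname{Cov}(X\mid Y_T)$, a random positive semidefinite matrix, so that $M(T)=\E\Phi_T$. The derivative in a symmetric direction $A$ is written $\partial_A$. Part (c) below is known \cite{pv,pp09,lamarca} and the other parts are routine. All are proved in Appendix~\ref{app:mmse}.

\begin{lem}\label{lem:mmse}
\leavevmode
\begin{itemize}
\item[(a)] For invertible $C$, replacing $(X,T)$ by $(CX,C^{-\top}TC^{-1})$ preserves $F$ and replaces $M$ by $CMC^\top$.
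\item[(b)] If $\E\|X\|^2<\infty$, then $T^{1/2}M(T)T^{1/2}<I$.
\item[(c)] If $X$ is bounded, then $F$ is smooth on $T>0$, with $\partial_AF=\tr(AM)$ and $\partial_AM=-\E\{\Phi_TA\Phi_T\}$.
\item[(d)] Condition an arbitrary $X$ on $\|X\|\le k$. As $k\to\infty$, $F(T)$ tends to its value for $X$ in $[0,\infty]$. The same holds for $M(T)$ if $\E\|X\|^2<\infty$.
\item[(e)] Let $X$ be bounded, and let $U$ be independent and uniform on $[0,1]^n$. For the pair $(X+\epsilon U,T+\epsilon I)$, both $F$ and $M$ are continuous in $\epsilon\ge0$, and $M>0$ when $\epsilon>0$.
\end{itemize}
\end{lem}

\section{Main results of the paper}

We begin with a simpler bound, from which the sharp one is derived.

\subsection{Warm up: A water-filling entropy inequality}

\begin{thm}\label{thm:warm}
Assume that $\E\|X\|^2<\infty$ and $T,T'\ge0$. Let $\mu$ be the vector of eigenvalues of $M(T)(T'-T)$. Then all $\mu_i>-1$, and
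\[
F(T')-F(T)\le\B(\mu)=\sum_i\log(1+\mu_i^*).
\]
If $T$ and $T'$ are diagonal, the same holds with $\mu_i=M(T)_{ii}(T'-T)_{ii}$.
\end{thm}
\begin{proof}
In both cases $\mu_i>-1$ follows from Lemma~\ref{lem:mmse}(b) and $T'\ge0$. Hence $b(\mu)>-1$. By \eqref{eq:dual}, it is enough to fix $b>-1$ and prove
\begin{equation}\label{eq:fixed}
F(T')-F(T)\le\sum_i\phi_b(\mu_i).
\end{equation}
By Lemma~\ref{lem:mmse}(d) and (e), we may assume that $X$ is bounded and that $T$, $T'$ and $M(T)$ are positive definite. Put $H=T'-T$. In the first case, Lemma~\ref{lem:mmse}(a) lets us make $M(T)=I$ and $H$ diagonal without changing $\mu$. So in both cases $H$ is diagonal and $\mu_i=H_{ii}M(T)_{ii}$.

Let $P=\{i:b\mu_i>0\}$. Put $b_i=[\mu_i]_b$ for $i\in P$ and $b_i=b$ for $i\notin P$. Join $T(0)=T'$ to $T(1)=T$ by the path
\[
T(u)=T+\diag\Big(H_{ii}\frac{1-u}{1+b_iu}\Big),\qquad0\le u\le1 .
\]
Since $H_{ii}(b-b_i)\ge0$ for every $i$, we have $T(u)\ge T+\frac{1-u}{1+bu}H$. The right side is a convex combination of $T$ and $T'$, so $T(u)>0$.

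The first two derivatives of the path are $-A$ and $2ZA$, where
\[
A=\diag\Big(\frac{H_{ii}(1+b_i)}{(1+b_iu)^2}\Big),\qquad Z=\diag\Big(\frac{b_i}{1+b_iu}\Big).
\]
These matrices satisfy the hypotheses of Proposition~\ref{prp:key} with $\kappa=b/(1+bu)$ and the same set $P$. Together with Lemma~\ref{lem:mmse}(c), this gives
\[
\frac{d^2}{du^2}F(T(u))=\E\big\{2\tr(ZA\Phi_{T(u)})-\tr(A\Phi_{T(u)}A\Phi_{T(u)})\big\}\le\sum_{i\in P}\frac{b_i^2}{(1+b_iu)^2}.
\]
Hence $f(u)=F(T(u))+\sum_{i\in P}\log(1+b_iu)$ is concave. The inequality $f(0)\le f(1)-f'(1)$ reads
\[
F(T')-F(T)\le\sum_{i\in P}\Big[\log(1+b_i)+\frac{\mu_i-b_i}{1+b_i}\Big]+\sum_{i\notin P}\frac{\mu_i}{1+b}.
\]
For $i\in P$, either $b_i=\mu_i$ or $b_i=b$. For $i\notin P$, we have $[\mu_i]_b=0$. So the $i$th term is $\phi_b(\mu_i)$ in every case, which proves \eqref{eq:fixed}.
\end{proof}

\subsection{The sharp multivariate inequality}

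\begin{thm}\label{thm:main}
For every $\mu\in(-1,\infty)^n$, equation \eqref{eq:level} has a solution $b>-1$, and all solutions give the same value $\C(\mu)$ in \eqref{eq:main}. If $\E\|X\|^2<\infty$ and $T,T'\ge0$, then
\[
F(T')-F(T)\le\C(\mu),
\]
with either meaning of $\mu$ in Theorem~\ref{thm:warm}.

Conversely, for every $\mu\in(-1,\infty)^n$ there are diagonal $T,T'\ge0$ and a sequence of finite Gaussian mixtures $X$ along which
\[
M(T)(T'-T)\to\diag(\mu),\qquad F(T')-F(T)\to\C(\mu).
\]
Thus $\C$ is the smallest upper semicontinuous function on $(-1,\infty)^n$ for which the bound always holds.
\end{thm}
\begin{proof}
Fix $b>-1$, put $\sigma=1+b$, and define the continuous function
\[
\C_b(\mu)=\sum_i\big[\phi_b(\min\{\mu_i,\sigma\})+\log^+(\mu_i/\sigma)\big].
\]
We first show that
\begin{equation}\label{eq:Cb}
F(T')-F(T)\le\C_b(\mu).
\end{equation}
As before, assume that $X$ is bounded and $T,T',M(T)>0$. In the first case of Theorem~\ref{thm:warm}, normalize $M(T)=I$ and take $T''$ from Lemma~\ref{lem:cap}. By Weyl's theorem, the eigenvalues $\mu_i''$ of $T''-T$ satisfy $\mu_i''\le\min\{\mu_i,\sigma\}$ when both spectra are listed in decreasing order.

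In the diagonal case, take $T''$ diagonal with $T''_{ii}=\min\{T'_{ii},T_{ii}+\sigma/M(T)_{ii}\}$. Then $\mu_i'':=M(T)_{ii}(T''-T)_{ii}=\min\{\mu_i,\sigma\}$ and $T'_{ii}/T''_{ii}\le\max\{\mu_i/\sigma,1\}$.

In either case, \eqref{eq:fixed} and the monotonicity of $\phi_b$ give
\[
F(T'')-F(T)\le\sum_i\phi_b(\min\{\mu_i,\sigma\}).
\]
By Lemma~\ref{lem:mmse}(b), $M(S)\le S^{-1}$ for $S>0$. Integrating along the segment from $T''$ to $T'\ge T''$, we get
\[
F(T')-F(T'')\le\log|T'|-\log|T''|\le\sum_i\log^+(\mu_i/\sigma).
\]
The sum of the last two displays is \eqref{eq:Cb}.

For $b$ close to $-1$, the left side of \eqref{eq:level} is the sum of the negative $\mu_i$, and is at most the right side. For large $b$, it is the sum of the positive $\mu_i$, and is at least the right side. So a solution exists. At any solution, $\C_b(\mu)$ equals the expression in \eqref{eq:main}, because $[\min\{x,\sigma\}]_b=[x]_b$.

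For each solution $b$, Appendix~\ref{app:sharp} constructs a sequence as in the statement, with $F(T')-F(T)\to\C_b(\mu)$. Applying \eqref{eq:Cb} to this sequence at any other level $b'$ gives $\C_b(\mu)\le\C_{b'}(\mu)$. Hence $\C=\min_{b'}\C_{b'}$, which is well defined and upper semicontinuous. The same sequence shows that any valid upper semicontinuous bound is at least $\C$.
\end{proof}

In particular $\C\le\B$. The two are equal whenever $\max_i\mu_i\le1+b(\mu)$, since $b(\mu)$ then solves \eqref{eq:level}.

The remaining inequalities do not involve $M$. We prove them for bounded $X$. By Lemma~\ref{lem:mmse}(d) they then hold for every $X$, with the value $+\infty$ allowed. The first one contains \eqref{eq:pp} as the case $r=n$.

\begin{cor}[Best exponent]\label{cor:exp}
Let $T\ne T'$ be positive semidefinite, and let $T'-T$ have $p$ positive and $q$ negative eigenvalues. For $r>0$, the function $S\mapsto\exp(2h(Y_S)/r)$ is concave on the segment $[T,T']$ for every $X$ if and only if $r\ge\max\{p,q\}$.
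\end{cor}
\begin{proof}
Let $r\ge m:=\max\{p,q\}$. At most $r$ of the $\mu_i$ have any given nonzero sign, so $b=\sum_i\mu_i/r>-1$. By \eqref{eq:phi}, the difference $\phi_b(x)-x/(1+b)$ vanishes if $bx\le0$. It never exceeds $\log(1+b)-b/(1+b)$, which is nonnegative. So \eqref{eq:fixed} gives $F(T')-F(T)\le r\log(1+b)$, that is,
\[
e^{F(T')/r}\le e^{F(T)/r}\Big(1+\frac1r\tr\big(M(T)(T'-T)\big)\Big).
\]
This holds for any two points of the segment, and concavity follows.

Conversely, choose an $n\times m$ matrix $V$ with $V^\top(T'-T)V=\pm I$. Let $X=V\xi$, where $\xi\sim\mathcal N(0,(sI-V^\top TV)^{-1})$ and $s$ is large. Then $e^{F(T+t(T'-T))/r}$ is proportional to $(s\pm t)^{m/r}$, which is not concave if $r<m$.
\end{proof}

\begin{cor}[Matrix weights without ordering]\label{cor:weights}
Let $\Lambda_1,\Lambda_2\ge0$ and $\Theta=\diag(\theta_i)$ be diagonal, with $0<\theta_i<1$. Put $\Lambda_0=\Theta\Lambda_1+(I-\Theta)\Lambda_2$. Assume that
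\begin{equation}\label{eq:cond}
(\Theta-\vartheta I)(\Lambda_1-\Lambda_2)\ge0\quad\text{for some }\vartheta\in(0,1).
\end{equation}
Then, for every $X$,
\[
N(Y_{\Lambda_0})\ge|\Theta|^{1/n}N(Y_{\Lambda_1})+|I-\Theta|^{1/n}N(Y_{\Lambda_2}).
\]
\end{cor}
\begin{proof}
If $s>0$ and $x(1+b-s)\ge0$, then
\begin{equation}\label{eq:tan}
\phi_b(x)\le\log s+\frac{1+x}s-1 .
\end{equation}
Indeed, $\nu=[x]_b$ satisfies $\log(1+\nu)\le\log s+(1+\nu)/s-1$ and $(x-\nu)/(1+b)\le(x-\nu)/s$.

Put $d_j=F(\Lambda_j)-F(\Lambda_0)$ and $x_i=M(\Lambda_0)_{ii}(\Lambda_1-\Lambda_2)_{ii}$, and fix $c\in(0,1)$. Apply \eqref{eq:fixed} and \eqref{eq:tan} with
\[
(\mu_i,\,1+b,\,s)=\Big((1-\theta_i)x_i,\ \frac c\vartheta,\ \frac c{\theta_i}\Big)\ \text{ for }d_1,\qquad
\Big(-\theta_ix_i,\ \frac{1-c}{1-\vartheta},\ \frac{1-c}{1-\theta_i}\Big)\ \text{ for }d_2 .
\]
In both cases the sign condition follows from \eqref{eq:cond}. In the weighted sum of the two bounds only the logarithms survive:
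\[
cd_1+(1-c)d_2\le\sum_i\Big[c\log\frac c{\theta_i}+(1-c)\log\frac{1-c}{1-\theta_i}\Big].
\]
Let $w_1=|\Theta|^{1/n}e^{d_1/n}$ and $w_2=|I-\Theta|^{1/n}e^{d_2/n}$. For $c=w_1/(w_1+w_2)$, the last display says that $w_1+w_2\le1$.
\end{proof}

\begin{rem}
The case $\Theta=\vartheta I$ is the concavity theorem of \cite{pp08}. Condition \eqref{eq:cond} is automatic when $\Lambda_1\ge\Lambda_2$. Taking $(\Lambda_1,\Lambda_0,\Lambda_2)=(\epsilon^{-1}I,A^{-1},I)$ in an eigenbasis of $A$ and letting $\epsilon\to0$ gives \eqref{eq:llps} for $0<A<I$. The condition cannot be dropped. For $\Lambda_1=\diag(1,0)$, $\Lambda_2=\diag(0,1)$ and $X_1=X_2$ Gaussian with variance tending to infinity, the inequality becomes $\sqrt{1+\theta_1-\theta_2}\ge\sqrt{\theta_1\theta_2}+\sqrt{(1-\theta_1)(1-\theta_2)}$. This is equivalent to $\theta_1\ge\theta_2$.
\end{rem}

\subsection{Three-term inequalities and determinants}

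In both corollaries the weights and hypotheses depend only on the differences between the three matrices. All inequalities of this form can be characterized.

\begin{thm}\label{thm:three}
Fix symmetric matrices $H_1,H_2$ and positive numbers $\alpha_1,\alpha_2,r$. The following are equivalent.
\begin{itemize}
\item[(i)] For every $X$, and every $T$ such that $T$, $T+H_1$ and $T+H_2$ are positive semidefinite,
\[
e^{2h(Y_T)/r}\ge\alpha_1e^{2h(Y_{T+H_1})/r}+\alpha_2e^{2h(Y_{T+H_2})/r}.
\]
\item[(ii)] For every $K$ such that $K$, $K+H_1$ and $K+H_2$ are positive definite,
\[
|K|^{1/r}\ge\alpha_1|K+H_1|^{1/r}+\alpha_2|K+H_2|^{1/r}.
\]
\end{itemize}
\end{thm}
\begin{proof}
For $X\sim\mathcal N(0,sI)$ we have $e^{F(T)}=s^n|T+s^{-1}I|$. So (i) with $T=K$ gives (ii) as $s\to\infty$.

Assume (ii), let $X$ be bounded, and let $\eta>0$. By Theorem~\ref{thm:warm}, the numbers $d_j=F(T+H_j)-F(T)-\eta$ satisfy $d_j<\B(M(T)H_j)$. Apply (ii) to the matrix $K$ of Proposition~\ref{prp:two}. This gives $\alpha_1e^{d_1/r}+\alpha_2e^{d_2/r}\le1$, and (i) follows as $\eta\to0$.
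\end{proof}

\subsection{Noise variances and four-term inequalities}

\begin{thm}\label{thm:noise}
Let $n\ge2$. There are a bounded $X$ and diagonal $\Gamma_1,\Gamma_2>0$ such that, with $\Gamma_0=(\Gamma_1+\Gamma_2)/2$,
\begin{equation}\label{eq:noise}
h(X+\Gamma_0^{1/2}W)<\tfrac12h(X+\Gamma_1^{1/2}W)+\tfrac12h(X+\Gamma_2^{1/2}W).
\end{equation}
For this $X$, neither the entropy nor the entropy power is concave in the noise variances. Moreover, Theorem~\ref{thm:three} is false with three increments in place of two.
\end{thm}
\begin{proof}
For \eqref{eq:noise} it suffices to treat $n=2$, since $X$ can be padded with zeros. Let $\langle\cdot\rangle$ denote the mean over $[0,2\pi]^2$, and let subscripts on functions denote partial derivatives. Put
\[
v(x)=3+\cos x_1+\cos x_2,\qquad\rho=v^{3/2}/\langle v^{3/2}\rangle,\qquad
\Gamma=\begin{pmatrix}\epsilon&s\\s&\epsilon\end{pmatrix},\quad|s|<\epsilon .
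\]
Let $f$ be the convolution of $\rho$ with $\mathcal N(0,\Gamma)$, and let $\psi(s)=-\langle f\log f\rangle$. Since $\partial_sf=f_{12}$, integration by parts gives
\[
\psi''(s)=-\langle f_{1122}\log f\rangle-\Big\langle\frac{f_{12}^2}f\Big\rangle
=\Big\langle f_{12}\Big(\frac{f_1f_2}{f^2}-\frac{2f_{12}}f\Big)\Big\rangle .
\]
As $\epsilon\to0$, $f$ tends to $\rho$ uniformly with all its derivatives. With $w=v_1v_2/v^2$ we have $\rho_{12}/\rho=\frac34w$ and $\rho_1\rho_2/\rho^2=\frac94w$. Hence $\psi''(0)\to\frac9{16}\langle\rho w^2\rangle>0$. We can therefore fix $0<s<\epsilon$ with $2\psi(0)<\psi(s)+\psi(-s)$.

We now pass from the periodic example to a probability density, a device also used in \cite{zou}. Let $Q=[0,2\pi L]^2$ for an integer $L$, let $a$ be its area, and let $X$ have density $\rho1_Q/a$. Then $X+\Gamma^{1/2}W$ has a density $\tilde f/a$, where $0\le\tilde f\le\max\rho$ and
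\[
|\tilde f(x)-f(x)1_Q(x)|\le(\max\rho)\Pr\{\|\Gamma^{1/2}W\|\ge\operatorname{dist}(x,\partial Q)\}.
\]
The square root of the right side has integral $O(L)$, and $t\log t$ is H\"older continuous of order $\frac12$ on bounded intervals. Thus
\[
h(X+\Gamma^{1/2}W)=\log a+\psi(s)+O(1/L),
\]
and likewise at $0$ and $-s$. This proves \eqref{eq:noise} for large $L$. A rotation by $\pi/4$ makes all three covariances diagonal. By the inequality of arithmetic and geometric means, \eqref{eq:noise} also holds with $N$ in place of $h$.

For the last claim, take $r=n$, $T=\Gamma_0^{-1}$, a small $\delta>0$, and
\[
H_j=\Gamma_j^{-1}-T,\quad\alpha_j=\frac{1-\delta}2\Big(\frac{|\Gamma_j|}{|\Gamma_0|}\Big)^{1/n}\quad(j=1,2),\qquad H_3=-T,\quad\alpha_3=\delta .
\]
If $K+H_3>0$, then $K=\Sigma^{-1}+T$ for some $\Sigma>0$. With $H_0=0$, we have $|K+H_j|=|\Sigma+\Gamma_j|/(|\Sigma||\Gamma_j|)$ for $j=0,1,2$. Minkowski's determinant inequality and $|K+H_3|\le|K|$ now give the four-term form of (ii). The four-term form of (i) would imply
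\[
N(X+\Gamma_0^{1/2}W)\ge\frac{1-\delta}2\big[N(X+\Gamma_1^{1/2}W)+N(X+\Gamma_2^{1/2}W)\big],
\]
which is false for small $\delta$.
\end{proof}

\section{Conclusion}

For signals with finite second moments, we have replaced the trace bound behind the multivariate Costa EPI by the best upper semicontinuous bound in terms of the spectrum. The same method identifies the three-term inequalities that hold at every base point with determinant inequalities. In both results the base point is free to vary. We have not determined the best bound when $T$, $T'$ and $M(T)$ are all prescribed.

\appendices

\section{Derivatives and approximation of $F$ and $M$}\label{app:mmse}

We prove the five parts of Lemma~\ref{lem:mmse}.

(a) By polar decomposition, $(C^{-\top}TC^{-1})^{1/2}C=OT^{1/2}$ with $O$ orthogonal. The law of $W$ is invariant under $O$.

(b) The matrix $T^{1/2}M(T)T^{1/2}$ is the MMSE matrix of $W$ given $Y_T$, so it equals $I-\operatorname{Cov}(\E\{W\mid Y_T\})$. If $p$ is the density of $Y_T$, then $\E\{W\mid Y_T=y\}=-\nabla\log p(y)$. This centered vector has nonsingular covariance, because a probability density cannot be constant along a direction.

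(c) Let $\gamma_T$ be the law of $T^{1/2}W$, and put
\[
u(T,z)=\E\exp\big(z^\top X-\tfrac12X^\top TX\big),\qquad m=\nabla_z\log u .
\]
The density of $Y_T$ with respect to the law of $W$ is $u(T,T^{1/2}y)$. Given $Y_T=y$, the signal has mean $m$ and covariance $\nabla_zm$, both evaluated at $z=T^{1/2}y$. Hence, for all $T\ge0$,
\begin{equation}\label{eq:rep}
F(T)=\E\{X^\top TX\}-2\int u\log u\,d\gamma_T,\qquad
M(T)=\E\{XX^\top\}-\int u\,mm^\top d\gamma_T .
\end{equation}
The integrands and their derivatives grow at most exponentially in $z$. For $T>0$, applying $\partial_A$ to either integral therefore amounts to applying $\mathcal L=\partial_A+\frac12\tr(A\nabla_z^2)$ to its integrand. We have $\mathcal Lu=0$ and $\mathcal L(um)=\nabla_z\mathcal Lu=0$. The chain rule then gives
\[
\mathcal L(u\log u)=\tfrac12u\,m^\top Am,\qquad\mathcal L(u\,mm^\top)=u\,(\nabla_zm)A(\nabla_zm),
\]
and both formulas follow.

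(d) Let $J_k$ be the indicator of $\|X\|\le k$, and let $F_k$ and $M_k$ refer to the conditioned signal. Since $J_k$ is a function of $X$, conditioning on it cannot increase the mutual information. So $\Pr\{J_k=1\}F_k(T)\le F(T)$. Lower semicontinuity of mutual information gives $\liminf F_k(T)\ge F(T)$.

Next, $\Pr\{J_k=1\}M_k(T)$ is the second moment matrix of
\[
J_k\big(X-\E\{X\mid Y_T,J_k\}\big)=J_k\Big(X-\frac{\E\{J_kX\mid Y_T\}}{\E\{J_k\mid Y_T\}}\Big).
\]
This vector tends almost surely to $X-\E\{X\mid Y_T\}$. Its squared norm is uniformly integrable when $\E\|X\|^2<\infty$, so $M_k(T)\to M(T)$.

(e) Write the integrals in \eqref{eq:rep} as expectations over $W$ and use dominated convergence. For $\epsilon>0$, the conditional law of $X+\epsilon U$ given the output has a density, so its covariance is positive definite.

\section{Construction of extremal signals}\label{app:sharp}

Fix $\mu\in(-1,\infty)^n$ and a solution $b>-1$ of \eqref{eq:level}. Put $\sigma=1+b$, $\tau=\min\{\sigma,1\}$ and $\nu_k=[\mu_k]_b$. Below, $i$ ranges over the indices with $\mu_i\ge0$, and $j$ over those with $\mu_j<0$. Let $T$ be diagonal with $T_{ii}=0$ and $T_{jj}=1$. Put $T'=I-T$ and $H=T'-T$.

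\emph{A random matching.} Define
\[
\pi_i=\frac{\min\{\mu_i,\sigma\}-\nu_i}\tau,\qquad\pi_j=\frac{\nu_j-\mu_j}\tau,\qquad x_i=\max\{\mu_i,\sigma\}.
\]
All the $\pi_k$ lie in $[0,1]$, and $\pi_i=1$ if $\mu_i\ge\sigma$. Also,
\begin{equation}\label{eq:ends}
\pi_i>0\ \Rightarrow\ \nu_i=\sigma-\tau,\qquad\pi_j>0\ \Rightarrow\ \nu_j=\tau-1 .
\end{equation}
It follows that
\begin{equation}\label{eq:means}
(1-\pi_i)\nu_i+\pi_ix_i=\mu_i,\qquad(1-\pi_j)\nu_j-\pi_j=\mu_j .
\end{equation}
Equation \eqref{eq:level} says that $\sum_i\pi_i=\sum_j\pi_j$. Call this sum $\omega$. If $\omega>0$, the nonnegative matrix $(\pi_i\pi_j/\omega)$ has row sums $\pi_i\le1$ and column sums $\pi_j\le1$. Such a matrix is a convex combination of partial permutation matrices \cite[Sec.~3.2]{hj}. So there is a random partial matching of the $i$'s with the $j$'s in which each index $k$ is matched with probability $\pi_k$. If $\omega=0$, use the empty matching. Give each matched pair an independent uniform sign, and let the integer $Q$ label the signed matching.

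\emph{The Gaussian components.} Given $Q$, let $X^0$ be centered Gaussian with the following independent blocks.
\begin{itemize}
\item An unmatched $i$ has variance $\nu_i$, and an unmatched $j$ has variance $-\nu_j/(1+\nu_j)$. Either way, an unmatched index $k$ contributes the diagonal entry $\nu_k$ to $M(T)H$, and $\log(1+\nu_k)$ to $F(T')-F(T)$.
\item A matched pair has $X^0_j\sim\mathcal N(0,R)$ and $X^0_i=\pm\sqrt{x_i}\,X^0_j$. It contributes the diagonal entries $x_iR/(1+R)$ and $-R/(1+R)$ to $M(T)H$, along with off-diagonal entries that average to zero over the sign. It contributes $\log\frac{1+x_iR}{1+R}$ to $F(T')-F(T)$.
\end{itemize}
Let $R\to\infty$. By \eqref{eq:means}, the average over $Q$ of $M(T)H$ tends to $\diag(\mu)$. By \eqref{eq:ends}, a matched pair has $(1+\nu_i)(1+\nu_j)=\sigma$. So its contribution to $F(T')-F(T)$ tends to
\[
\log x_i=\log(1+\nu_i)+\log(1+\nu_j)+\log^+(\mu_i/\sigma).
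\]
Every $i$ with $\mu_i>\sigma$ is matched with probability one. Hence, for each value of $Q$ of positive probability, the total tends to the expression in \eqref{eq:main}.

\emph{Removing the conditioning.} If $\omega=0$, then $Q$ is constant and we take $X=X^0$. Otherwise $T$ and $T'$ are both nonzero. Fix $R$ and put $X=X^0+LQ\mathbf 1$, where $\mathbf 1$ is the all-ones vector. As $L\to\infty$, the label $Q$ can be decoded from either $Y_T$ or $Y_{T'}$ with error probability $O(e^{-cL^2})$ for some $c>0$. By Fano's inequality, $h(Y_S)-h(Y_S\mid Q)$ tends to the entropy of $Q$ for both $S=T$ and $S=T'$. So $F(T')-F(T)$ tends to its average over the components.

The matrix $M(T)$ is at least the average MMSE matrix of the components, which is attained by an estimator that knows $Q$. Substituting the decoded label changes that estimator only on the error event, and the change has fourth moment $O(L^4)$. By the Cauchy--Schwarz inequality, the change tends to zero in mean square. Thus $M(T)$ also tends to its average over the components. Letting $L\to\infty$ and then $R\to\infty$ gives the required sequence.

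\end{document}
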